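\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\capp}{{\rm Cap}}
\newcommand{\clip}{{\rm clip}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polytope approximation and the query complexity\\ of variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A variational inequality (VI) can be preprocessed by replacing its domain with a polytope and lifting it to a simplex. This paper shows that, on product domains, the number of vertices needed for this step governs the query complexity of the VI itself. Let $K$ be any compact convex subset of the unit ball of any $n$-dimensional normed space, and let $N$ be the least number of vertices of an inscribed polytope within distance $\epsilon$ of $K$. For mappings on $K\times K$ that are bounded by $1$ and $1$-Lipschitz, with no monotonicity assumed, $\exp(O(\epsilon^{-2}\ln^2(2N)))$ evaluations suffice to reach gap $2\epsilon$. Conversely, every randomized algorithm needs $N/{\rm poly}(n,1/\epsilon)-2$ evaluations to reach a gap of order $(\epsilon/\ln(2n/\epsilon))^4$. The same bounds hold for Nash equilibria of four-player games on $K$ with costs linear in each player's own strategy. The upper bound is attained: on the simplex with $m$ vertices and the $\ell_1$ norm, the complexity is $m^{\Theta(\epsilon^{-2}\ln m)}$ for small $\epsilon\geq m^{-1/3}$. The second factor $K$ can be dropped, with weaker exponents, for Euclidean and other $2$-smooth norms. It cannot be dropped in general: some polytopes have quasi-polynomial complexity while their squares have exponential complexity.
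\end{abstract}

\tableofcontents

\section{Introduction}

Variational inequalities are a common language for optimality conditions, Nash equilibria, and equilibria of markets and networks \cite{fp}. Given a nonempty compact convex set $K\subseteq\R^n$ and a continuous mapping $H:K\to\R^n$, the problem ${\rm VI}(H,K)$ asks for a zero of the nonnegative function
$$\gap_H(x)=\max_{x'\in K}\ip{H(x)}{x-x'},\quad x\in K.$$
A zero exists by Brouwer's theorem, and we call $x$ an $\epsilon$-solution if $\gap_H(x)\leq\epsilon$. This paper asks how many evaluations of a bounded Lipschitz mapping $H$ are needed to find an $\epsilon$-solution, and which property of the domain determines this number. We denote the number by $Q(K,\epsilon)$.

Earlier answers concern particular domains. On the cube, Hirsch, Papadimitriou and Vavasis \cite{hpv} proved an exponential lower bound for fixed points by hiding a long path. Their bound was extended to randomized algorithms \cite{babichenko} and to constant precision in the normalized Euclidean norm \cite{rubinstein}, and the Euclidean ball was treated in \cite{attias}. For explicitly given affine and quadratic mappings, Anagnostides, Panageas and Yan \cite{apy} ask how the geometry of the domain affects the complexity, and they classify the $\ell_p$ balls at inverse-polynomial precision. On the simplex, sampling gives quasi-polynomial algorithms for bimatrix games \cite{althofer,lmm} and for polynomial mappings of fixed degree \cite{bccf}. Nearly matching running-time lower bounds for bimatrix games are known under complexity hypotheses \cite{rubinstein,golowich}. To our knowledge, no earlier result gives comparable upper and lower bounds for an arbitrary convex set in an arbitrary norm.

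Our starting point is the path-following framework of Sun \cite{sun}. It approximates $K$ by an inscribed polytope, lifts the VI to the simplex spanned by the vertices, smooths the mapping with a Dirichlet kernel, and follows a path on a fiber bundle. The constants in its convergence rate depend on the instance, so it leaves the total cost open. The first step looks wasteful, because the least number $N(K,\epsilon)$ of vertices that achieves precision $\epsilon$ can be exponential in $n$. We show that on a product domain no algorithm avoids this cost.

Specifically, for every norm on $\R^n$, every compact convex subset $K$ of its unit ball, and every $\epsilon\in(0,1]$, Theorem~\ref{thm_main} gives
\begin{equation}
  \label{equ_intro}
  Q(K\times K,2\epsilon)\leq\exp\left(\frac{C\ln^2(2N(K,\epsilon))}{\epsilon^2}\right),\qquad
  Q(K\times K,c\delta^4)\geq\frac{c\,\delta^2N(K,\epsilon)}{n\ln(9/\epsilon)}-2.
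\end{equation}
Here $\delta$ is $\epsilon$ divided by a factor that is doubly logarithmic in $N(K,\epsilon/8)$, and hence at most logarithmic in $n/\epsilon$. It follows that the squares of a family of convex sets admit a quasi-polynomial query scheme if and only if the sets admit polytope approximations of quasi-polynomial size. Products are the domains that arise from games, and the same bounds hold for four-player games with strategy set $K$ and costs linear in each player's own strategy.

The upper bound is short. We smooth the lifted mapping coarsely, solve the smoothed VI, and return a sample from the kernel in place of its center. This is the purification argument of Kalai \cite{kalai} and of Azrieli and Shmaya \cite{as}, applied to the lifting in \cite{sun}.

The lower bound is the main contribution. The constructions in \cite{hpv,babichenko,rubinstein} use coordinates to lay out a hidden path, whereas we know only that $K$ is hard to approximate. We first show that such a set has many pairwise disjoint caps. We then show that disjoint caps allow the minimizers of linear functions on $K$ to imitate the points of a star with many edges. Finally, the product of two stars has room for a hidden path.

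Two further results show how far equation~\eqref{equ_intro} can be improved. First, neither the square of the logarithm nor the factor $\epsilon^{-2}$ can be reduced. On the simplex with $m$ vertices and the $\ell_1$ norm, the complexity is $m^{\Theta(\epsilon^{-2}\ln m)}$ for small $\epsilon\geq m^{-1/3}$, with no complexity hypothesis. Second, a lower bound with weaker exponents holds on $K$ itself when the norm is $2$-smooth, but in the $\ell_1$ norm the product is essential.

Section 2 fixes the model and proves the upper bound. Section 3 finds the disjoint caps, Section 4 constructs the hidden path, and Section 5 combines them into the main theorem. Section 6 treats the simplex, Section 7 examines the second factor, and Section 8 concludes.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $t_+=\max(t,0)$ and $\clip(t)=\min(t_+,1)$, applied componentwise to vectors. The simplex with $m$ vertices is $\Delta_m$, and $e_i$ is a standard basis vector. A norm $\norm{\cdot}$ has dual norm $\norm{\cdot}_*$ and dual unit ball $B_*$. A product $K^r$ carries the maximum of the norms of its factors, so its dual norm is the sum of the dual norms. We use the standard fact that a subset of an $n$-dimensional unit ball has an $\epsilon$-net of at most $(1+2/\epsilon)^n$ points.

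\section{Preprocessing: sampling from a smoothed VI}

\subsection{Queries, vertices, and caps}

Fix a norm on $\R^n$ and a nonempty compact convex subset $K$ of its unit ball. A mapping $H:K\to\R^n$ is called admissible if
\begin{equation}
  \norm{H(x)}_*\leq1,\quad\norm{H(x)-H(x')}_*\leq\norm{x-x'}\quad\text{for all }x,x'\in K.
\end{equation}
Other bounds reduce to these by scaling. The query complexity $Q(K,\epsilon)$ is the least $q$ such that some randomized algorithm, using at most $q$ evaluations of $H$, returns an $\epsilon$-solution with probability at least $1/2$ for every admissible $H$. The algorithm knows $K$ and the norm, and only evaluations are counted.

All our upper bounds are deterministic. All our lower bounds remain valid when a query at $x$ returns the germ of $H$ at $x$, and thus every derivative that exists there.

For $z\in B_*$ and $x\in K$, define the slack and the cap of depth $\delta$ by
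\begin{equation}
  s(z,x)=\ip{z}{x}-\min_{x'\in K}\ip{z}{x'},\qquad\capp(z,\delta)=\{x\in K\mid s(z,x)\leq\delta\}.
\end{equation}
The slack takes values in $[0,2]$. It is affine and $1$-Lipschitz in $x$, and it is $2$-Lipschitz in $z$. Since $\gap_H(x)=s(H(x),x)$, the gap of an admissible mapping is $3$-Lipschitz.

A finite set $V\subseteq K$ is called $\epsilon$-approximating if every point of $K$ is within distance $\epsilon$ of $\conv(V)$, and $N(K,\epsilon)$ is the least size of such a set. By duality, the distance from $x$ to $\conv(V)$ is $\max_{z\in B_*}(\min_{v\in V}\ip{z}{v}-\ip{z}{x})$. Hence $V$ is $\epsilon$-approximating if and only if it meets $\capp(z,\epsilon)$ for every $z\in B_*$.

\subsection{Sparse solutions}

In \cite{sun}, the smoothing kernel is narrow enough for the smoothed mapping to approximate the original one uniformly. We use a multinomial kernel, and only require the values of the mapping to concentrate under it. We use McDiarmid's inequality \cite{mcdiarmid} in the following form. If a function $\phi$ of $k$ independent variables changes by at most $2/k$ when one variable changes, then
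\begin{equation}
  \label{equ_mcd}
  \mathbb{P}\left(\lvert\phi-\mathbb{E}\phi\rvert>\epsilon/4\right)\leq2\exp(-k\epsilon^2/32).
\end{equation}

\begin{proposition}
  \label{thm_upper}
  Let $\epsilon\in(0,1]$, let $V$ be an $(\epsilon/2)$-approximating set of size $m$, and let $k>32\epsilon^{-2}\ln(2m)$ be an integer. For every admissible $H$, some mean of $k$ points of $V$, with repetitions allowed, is an $\epsilon$-solution. Consequently,
  $$Q(K,\epsilon)\leq\exp\left(34\epsilon^{-2}\ln^2(2N(K,\epsilon/2))\right).$$
\end{proposition}
\begin{proof}
  Regard $V$ as a matrix with $m$ columns, and let $F(\sigma)=V^\top H(V\sigma)$ on $\Delta_m$. Each component of $F$ is $1$-Lipschitz in the $\ell_1$ norm. For $\sigma\in\Delta_m$, let $Y$ be the empirical distribution of $k$ independent draws from $\sigma$, and let $\bar{F}(\sigma)=\mathbb{E}F(Y)$. This is a polynomial in $\sigma$, so ${\rm VI}(\bar{F},\Delta_m)$ has a solution $\sigma$.

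  The support of this $\sigma$, and therefore that of $Y$, consists of indices that minimize $\bar{F}_i(\sigma)$. By equation~\eqref{equ_mcd} and a union bound, some realization of $Y$ satisfies $\norm{F(Y)-\bar{F}(\sigma)}_\infty\leq\epsilon/4$. Since $V$ meets $\capp(H(VY),\epsilon/2)$,
  $$\gap_H(VY)\leq\ip{F(Y)}{Y}-\min_iF_i(Y)+\epsilon/2\leq\epsilon.$$
  The algorithm evaluates $H$ at all the means, of which there are at most $m^k$. The least permitted $k$ is at most $34\epsilon^{-2}\ln(2m)$.
\end{proof}

\section{From vertices to disjoint caps}

The number $N(K,\epsilon)$ counts the points needed to meet all caps, whereas the lower bound needs caps that avoid each other. Let $P(K,\delta)$ be the largest number of pairwise disjoint caps of depth $\delta$. It is finite, because the minimizers belonging to disjoint caps are more than $\delta$ apart. Clearly $P(K,\delta)\leq N(K,\delta)$.

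We need a converse. Arguments based on economic cap coverings \cite{bl,afm} compare volumes and lose factors exponential in $n$, which would leave nothing here. We lose only a factor linear in $n$ by repeatedly averaging functionals whose caps intersect.

For $\epsilon\in(0,1]$, set
\begin{equation}
  \label{equ_delta}
  \ell=\min\left\{j\in\{1,2,\dots\}\mid2^{j-1}\geq\ln N(K,\epsilon/8)\right\},\qquad\delta=\frac{\epsilon}{8\ell}.
\end{equation}
Since $N(K,\epsilon/8)\leq(17/\epsilon)^n$, we have $\ell\leq2+\log_2(n\ln(17/\epsilon))$.

\begin{proposition}
  \label{thm_caps}
  With $\delta$ as in equation~\eqref{equ_delta},
  $$N(K,\epsilon)\leq16\,n\ln(9/\epsilon)\,P(K,\delta).$$
\end{proposition}
\begin{proof}
  Write $P=P(K,\delta)$ and $h=2^{\ell-1}$. Fix an $(\epsilon/8)$-approximating set $V$ with $\lvert V\rvert\leq\mathrm{e}^h$.

  We first show that for every list $z_1,\dots,z_{2hP}\in B_*$, some $v\in V$ satisfies $s(z_i,v)\leq\epsilon/2$ for at least $h$ indices $i$. For a group $G$ of indices, let $z_G$ be the mean of the corresponding functionals. Then
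  \begin{equation}
    \label{equ_defect}
    \frac{1}{\lvert G\rvert}\sum_{i\in G}s(z_i,x)=s(z_G,x)+D(G)\quad\text{for all }x\in K,
  \end{equation}
  where the defect $D(G)$ is the minimum of the left side over $K$. Singletons have defect zero. Suppose that $G$ and $G'$ are disjoint groups of equal size, and that $\capp(z_G,\delta)$ meets $\capp(z_{G'},\delta)$. Evaluating equation~\eqref{equ_defect} at a common point gives
  $$D(G\cup G')\leq\tfrac12\left(D(G)+D(G')\right)+\delta.$$

  Start with $R_0=2^\ell P$ singletons. Given $R_j$ disjoint groups of size $2^j$ and defect at most $j\delta$, we pair groups with intersecting caps for as long as possible. At most $P$ groups remain unpaired. Merging the pairs gives $R_{j+1}\geq(R_j-P)/2$ groups of size $2^{j+1}$ and defect at most $(j+1)\delta$. Thus $R_\ell+P\geq2^{-\ell}(R_0+P)>P$, and there is a group $G$ of size $2h$ with $D(G)\leq\epsilon/8$.

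  Choose $v\in V\cap\capp(z_G,\epsilon/8)$. By equation~\eqref{equ_defect}, the mean of $s(z_i,v)$ over $G$ is at most $\epsilon/4$. Hence at least $h$ of these slacks are at most $\epsilon/2$, as claimed.

  Next let $Z'\subseteq B_*$ be finite and nonempty. Let $p$ be the largest fraction of elements $z\in Z'$ that satisfy $s(z,v)\leq\epsilon/2$ for a single $v\in V$. Draw the list independently and uniformly from $Z'$. The claim holds for every outcome, so a union bound gives
  $$1\leq\lvert V\rvert\binom{2hP}{h}p^h\leq\left(2\mathrm{e}^2Pp\right)^h.$$
  Therefore $p\geq1/(15P)$.

  Finally, take an $(\epsilon/4)$-net $Z$ of $B_*$ with $\lvert Z\rvert\leq(9/\epsilon)^n$. We choose points of $V$ greedily, each time applying the last bound to the elements of $Z$ whose caps of depth $\epsilon/2$ have not yet been met. All these caps are met after at most $\lceil15Pn\ln(9/\epsilon)\rceil$ steps. Since the slack is $2$-Lipschitz in $z$, the chosen points meet every cap of depth $\epsilon$.
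\end{proof}

\section{A hidden path on the product of two stars}

We now construct a hard fixed-point problem that does not involve $K$. It follows the hidden-path principle of \cite{hpv}, but it is defined on a two-dimensional complex simple enough to be imitated by caps.

\subsection{The mapping}

For $M\geq2$, the star with $M$ edges is
$$T=\left\{p\in[0,1]^M\mid p\text{ has at most one nonzero coordinate}\right\}.$$
We give $T$ and $T^2\subseteq[0,1]^{2M}$ the $\ell_\infty$ norm. Let $a_i=(e_i,0)$ and $b_i=(0,e_i)$, and call $i$ the label of these vectors. Then $T^2$ is the union of the cells $[0,1]a_i+[0,1]b_j$.

A permutation $\tau$ of the labels with $\tau(1)=1$ orders the basis vectors as
$$(w_0,w_1,\dots,w_{\bar{t}})=\left(a_{\tau(1)},b_{\tau(1)},\dots,a_{\tau(M)},b_{\tau(M)}\right),\qquad\bar{t}=2M-1.$$
The fan $\mathcal{F}\subseteq T^2$ is the union of the cells spanned by consecutive vectors $w_j,w_{j+1}$. Its rim is the path
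$$\gamma(t)=\sum_j\clip(2-2\lvert t-j\rvert)\,w_j,\quad t\in[0,\bar{t}].$$
This path is $2$-Lipschitz and satisfies $\norm{\gamma(t)}_\infty=1$. Moreover, $\gamma(t)$ and $\gamma(t')$ have disjoint supports when $\lvert t-t'\rvert\geq2$. Every nonzero $y\in\mathcal{F}$ is uniquely of the form $\rho\gamma(t)$. For $y=y_jw_j+y_{j+1}w_{j+1}$, these coordinates are
\begin{equation}
  \label{equ_polar}
  \rho=\max(y_j,y_{j+1}),\qquad t=j+\frac12+\frac{y_{j+1}-y_j}{2\rho}.
\end{equation}

For $p=\sum_jp_jw_j\in T^2$, let
$$R(p)=\sum_j\Big(p_j-\max_{\lvert l-j\rvert\geq2}p_l\Big)_+w_j.$$
Two coordinates with nonconsecutive indices cannot both survive. Thus $R$ is a $2$-Lipschitz retraction of $T^2$ onto $\mathcal{F}$, and $0\leq R(p)\leq p$.

Write $d(t)=\clip(t-2)$, $t^-=(t-3)_+$, and $t^+=\min(t+2,\bar{t})$. Define $g:\mathcal{F}\to\mathcal{F}$ by
\begin{equation}
  \label{equ_g}
  g(\rho\gamma(t))=\begin{cases}
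    \left(1-4\rho\,d(t)\right)\gamma(0),            & 0\leq\rho\leq1/4,   \\
    \left(1-(2-4\rho)d(t)\right)\gamma(t^-),        & 1/4\leq\rho\leq1/2, \\
    \gamma\left(t^-+\clip(4\rho-2)(t^+-t^-)\right), & 1/2\leq\rho\leq1.
  \end{cases}
\end{equation}
The value at $\rho=0$ does not depend on $t$. The branches agree at $\rho=1/2$, and they agree at $\rho=1/4$ because $d(t)<1$ implies $t^-=0$. So $g$ sends the center to the start of the path, moves the middle of the fan backward, and moves the rim forward. The hard mapping is $f_\tau=g\circ R:T^2\to T^2$.

\begin{lemma}
  \label{thm_path}
  The mapping $f_\tau$ is $C$-Lipschitz. If $\norm{f_\tau(p)-p}_\infty<1/10$, then $p$ has a nonzero coordinate with label $\tau(M-1)$ or $\tau(M)$.
\end{lemma}
\begin{proof}
  The right side of equation~\eqref{equ_g} is $40$-Lipschitz in $\rho$ and $12\rho$-Lipschitz in $t$. For two points $y,y'$ in one cell of $\mathcal{F}$ with $\rho\leq\rho'$, equation~\eqref{equ_polar} gives
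  $$\rho'-\rho\leq\norm{y-y'}_\infty,\qquad\rho\lvert t-t'\rvert\leq\tfrac32\norm{y-y'}_\infty.$$
  Hence $g$ is $58$-Lipschitz on each cell. For arbitrary $y,y'\in\mathcal{F}$, their componentwise minimum shares a cell with each of them and is within $\norm{y-y'}_\infty$ of each. Thus $g$ is $116$-Lipschitz, and $f_\tau$ is $232$-Lipschitz.

  Next we bound the displacement $\norm{g(y)-y}_\infty$ at $y=\rho\gamma(t)$.
  \begin{enumerate}
    \item If $\rho\leq1/2$ and $t\leq2$, or if $1/2\leq\rho\leq3/4$, then $\norm{g(y)}_\infty=1$. The displacement is at least $1/4$.
    \item If $\rho\leq1/4$ and $t\geq2$, then $y$ and $g(y)$ have disjoint supports. The displacement is at least $\max(\rho,1-4\rho)\geq1/5$.
    \item If $1/4\leq\rho\leq1/2$ and $t\geq2$, then $t-t^-\geq2$, so the supports are again disjoint. The displacement is at least $1/4$.
    \item If $\rho\geq3/4$ and $t\leq\bar{t}-2$, then $g(y)=\gamma(t+2)$. The displacement is $1$.
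  \end{enumerate}

  Now let $\norm{f_\tau(p)-p}_\infty<1/10$ and $y=R(p)$. Since $R$ fixes $f_\tau(p)$, the displacement at $y$ equals $\norm{R(f_\tau(p))-R(p)}_\infty<1/5$. Therefore $\rho>3/4$ and $t>\bar{t}-2$. So $y$ is nonzero and supported on the last three vectors $w_j$, and the claim follows from $y\leq p$.
\end{proof}

\subsection{The cost of finding the endpoint}

A cell query names a cell of $T^2$ and returns the entire restriction of $f_\tau$ to it.

\begin{proposition}
  \label{thm_cell}
  Suppose that a randomized algorithm uses at most $q$ cell queries and, for every $\tau$, finds $p$ with $\norm{f_\tau(p)-p}_\infty<1/10$ with probability at least $1/2$. Then $q\geq M/48-1$.
\end{proposition}
\begin{proof}
  A pointer query asks for the successor or the predecessor of a label in the order $\tau$, and the answer may be that there is none. Consider the cell with labels $i,j$. On this cell, $R$ depends only on whether $a_i$ and $b_j$ are consecutive. Equation~\eqref{equ_g} uses only $\gamma(0)=a_1$, the part of the path between $t-3$ and $t+2$, and any end of the path in that range. All of this is determined by three predecessors and three successors of each label, so $12$ pointer queries answer a cell query.

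  By Lemma~\ref{thm_path}, four more pointer queries after a correct output produce the answer ``no successor''. Thus $q'=12q+4$ pointer queries produce this answer with probability at least $1/2$.

  Let $\tau$ be uniformly random subject to $\tau(1)=1$, and fix the random choices of the algorithm. Suppose that $h$ pointer queries have been made without this answer. The known links divide the labels into at least $M-h$ chains. Conditionally on the answers, the chain of label $1$ comes first and the other chains follow in uniformly random order. The next query therefore produces the answer with probability at most $1/(M-h-1)$.

  If $q'\leq M/4$, the total probability is at most $q'/(M-q')\leq1/3$, a contradiction. Hence $12q+4>M/4$.
\end{proof}

\section{The lower bound on a general product domain}

The previous two sections supply disjoint caps in $K$ and a hard problem on $T^2$. To connect them, we encode a point of $T$ as a linear functional and decode a point of $T$ from any approximate minimizer of that functional.

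\subsection{A star made of caps}

Minimizers may jump as the functional varies, so exact decoding is too much to ask. We recover only a face. For points $p,u$ of a unit cube, write
$$p\preceq u\quad\text{if}\quad p_j=u_j\text{ whenever }u_j\in\{0,1\}.$$
This says that $p$ lies in the smallest face of the cube containing $u$. The relation is transitive.

\begin{lemma}
  \label{thm_star}
  Let $\delta\in(0,1]$ and $\eta=\delta^2/8$. There are a star $T$ with $M\geq\eta(P(K,\delta)-1)/3$ edges, a $4$-Lipschitz mapping $\zeta:T\to B_*$, and a $(1/\eta)$-Lipschitz mapping $\pi:K\to T$ such that
  \begin{equation}
    \label{equ_decode}
    s(\zeta(u),x)\leq\eta\quad\Longrightarrow\quad\pi(x)\preceq u.
  \end{equation}
  Moreover, near each point of $K$, at most one component of $\pi$ is not identically zero.
\end{lemma}
\begin{proof}
  Let $z_0,\dots,z_{P-1}\in B_*$ have pairwise disjoint caps of depth $\delta$, where $P=P(K,\delta)$. For $i\geq1$, let
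  $$\alpha_i=\min\{s(z_0,x)\mid x\in\capp(z_i,2\eta)\}\in(\delta,2].$$
  By the pigeonhole principle, $M\geq\eta(P-1)/3$ of these numbers lie in an interval of length $\eta$. Renumber them as $\alpha_1,\dots,\alpha_M$, and define
  $$\zeta(u)=z_0+\sum_{i=1}^Mu_i(z_i-z_0),\qquad\pi_i(x)=\clip\left(2-s(z_i,x)/\eta\right).$$
  The Lipschitz bounds are immediate. The components $\pi_i$ vanish outside the disjoint compact sets $\capp(z_i,2\eta)$. This shows that $\pi$ maps into $T$, and it proves the last assertion.

  Suppose that $s(\zeta(u),x)\leq\eta$. If $u_j=1$, then $\zeta(u)=z_j$, and so $\pi_j(x)=1$. It remains to exclude the case $u_j=0$ and $\pi_j(x)>0$. In that case $x\in\capp(z_j,2\eta)$, so $s(z_0,x)\geq\alpha_j>\delta$. In particular $u\neq0$, and $u=\theta e_i$ with $i\neq j$. Disjointness also gives $s(z_i,x)>\delta$.

  The function $\phi(y)=\theta s(z_i,y)+(1-\theta)s(z_0,y)$ differs from $s(\zeta(u),y)$ by a constant. Hence $\phi(x)\leq\phi(y)+\eta$ for all $y\in K$. Taking for $y$ a point that attains $\alpha_i$, we obtain
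  $$\theta\delta+(1-\theta)\alpha_j\leq2\theta\eta+(1-\theta)\alpha_i+\eta.$$
  Since $\lvert\alpha_i-\alpha_j\rvert\leq\eta$, this yields $\theta\delta\leq3\eta$. Taking instead a point with $s(z_0,y)=0$, we obtain
  $$\delta<\phi(x)\leq2\theta+\eta\leq6\eta/\delta+\eta\leq7\delta/8,$$
  which is a contradiction.
\end{proof}

Recovering a face is enough, because the mapping of the VI can amplify any difference between $p$ and $f_\tau(p)$ to an extreme value.

\begin{proposition}
  \label{thm_lower}
  There is an absolute constant $c>0$ such that, for every $\delta\in(0,1]$,
  $$Q(K^2,c\delta^4)\geq c\,\delta^2P(K,\delta)-2.$$
\end{proposition}
\begin{proof}
  Take $\eta,T,\zeta,\pi$ from Lemma~\ref{thm_star}. We prove the lower bound $M/48-1$, which is at least $\delta^2P(K,\delta)/1152-2$. We may assume that $M\geq2$. For $p\in T^2$, let
  $$u(p)=\left(u^1(p),u^2(p)\right)=\clip\left(10(f_\tau(p)-p)\right).$$
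  The support of $u(p)$ is contained in that of $f_\tau(p)$, so $u(p)\in T^2$. We claim that
  \begin{equation}
    \label{equ_amplify}
    p\preceq u(p)\quad\Longrightarrow\quad\norm{f_\tau(p)-p}_\infty<1/10.
  \end{equation}
  Consider a coordinate $j$. If $u_j(p)=0$, then $p_j=0$ and $f_\tau(p)_j\leq p_j$, so both vanish. If $u_j(p)=1$, then $p_j=1$ and $f_\tau(p)_j>1$, which is impossible. Otherwise $0<f_\tau(p)_j-p_j<1/10$. This proves the claim.

  Define a mapping on $K^2$ by
  \begin{equation}
    \label{equ_hard}
    H(x_1,x_2)=\left(\zeta(u^1(p)),\zeta(u^2(p))\right),\qquad p=(\pi(x_1),\pi(x_2)).
  \end{equation}
  It is bounded by $2$ and is $(C/\eta)$-Lipschitz, so $\eta H/C$ is admissible for a suitable absolute $C$. The gap of $H$ is the sum of the two slacks $s(\zeta(u^i(p)),x_i)$. By equations~\eqref{equ_decode} and~\eqref{equ_amplify}, every $(\eta^2/C)$-solution for $\eta H/C$ yields a point $p$ with $\norm{f_\tau(p)-p}_\infty<1/10$.

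  The mappings $\zeta$ and $\pi$ do not depend on $\tau$, and near any point of $K^2$ the point $p$ stays in one cell. Thus one cell query determines the germ of $H$, and Proposition~\ref{thm_cell} applies.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Main theorem]
  \label{thm_main}
  There are absolute constants $c,C>0$ with the following property. Let $K$ be a nonempty compact convex subset of the unit ball of a norm on $\R^n$. Let $\epsilon\in(0,1]$, and let $\delta$ be as in equation~\eqref{equ_delta}. Then for every $r\geq2$,
  \begin{align}
    Q(K^r,2\epsilon) & \leq\exp\left(Cr^2\epsilon^{-2}\ln^2(2N(K,\epsilon))\right),\label{equ_main_upper} \\
    Q(K^r,c\delta^4) & \geq\frac{c\,\delta^2N(K,\epsilon)}{n\ln(9/\epsilon)}-2.\label{equ_main_lower}
  \end{align}
\end{theorem}
\begin{proof}
  If $V$ is $\epsilon$-approximating for $K$, then so is $V^r$ for $K^r$. Hence $N(K^r,\epsilon)\leq N(K,\epsilon)^r$, and Proposition~\ref{thm_upper} gives equation~\eqref{equ_main_upper}. The proof of that proposition applies to precisions up to $2$, with a larger constant in place of $34$.

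  For $r=2$, equation~\eqref{equ_main_lower} follows from Propositions~\ref{thm_caps} and~\ref{thm_lower}. For larger $r$, extend the hard mapping by zero components.
\end{proof}

The two bounds meet at the quasi-polynomial scale. We call a function of $(n,\epsilon)$ quasi-polynomial if it is at most $\exp(p(\ln n,1/\epsilon))$ for some polynomial $p$, all $n$, and all $\epsilon\in(0,1]$.

\begin{corollary}
  \label{thm_dichotomy}
  For each $n$, let $K_n$ be a nonempty compact convex subset of the unit ball of a norm on $\R^n$. The following statements are equivalent.
  \begin{enumerate}
    \item $Q(K_n\times K_n,\epsilon)$ is quasi-polynomial.
    \item $N(K_n,\epsilon)$ is quasi-polynomial.
    \item There are sets of quasi-polynomial size in $K_n\times K_n$ that contain an $\epsilon$-solution for every admissible mapping.
  \end{enumerate}
\end{corollary}
\begin{proof}
  ${\rm (i)}\Rightarrow{\rm (ii)}$: Use equation~\eqref{equ_main_lower}, where $1/\delta$ is bounded by a polynomial in $\ln n$ and $1/\epsilon$.

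  ${\rm (ii)}\Rightarrow{\rm (iii)}$: Use the means in Proposition~\ref{thm_upper}.

  ${\rm (iii)}\Rightarrow{\rm (i)}$: Evaluate the mapping on the whole set.
\end{proof}

Thus, at this scale, adaptivity, randomization, and derivatives give no advantage over searching a fixed list of means of vertices.

The hard instances can also be taken to be games. Suppose that $H=(H_1,\dots,H_4)$ is admissible on $K^4$ and that $H_i$ does not depend on $x_i$. It defines a four-player game in which player $i$ chooses $x_i\in K$ and pays $\ip{H_i(x)}{x_i}$. A profile is an $\epsilon$-Nash equilibrium if $s(H_i(x),x_i)\leq\epsilon$ for all $i$.

\begin{corollary}
  \label{thm_games}
  The bounds~\eqref{equ_main_upper} and~\eqref{equ_main_lower} with $r=4$, and with adjusted absolute constants, hold for the query complexity of approximate Nash equilibria in these games.
\end{corollary}
\begin{proof}
  Every $\epsilon$-solution of the VI is an $\epsilon$-Nash equilibrium, which gives the upper bound. For the lower bound, we add two intermediary players, as in the gadgets of \cite{dgp}. With $p=(\pi(x_1),\pi(x_2))$, replace equation~\eqref{equ_hard} by
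  $$H(x)=\left(\zeta(\pi(x_3)),\zeta(\pi(x_4)),\zeta(u^1(p)),\zeta(u^2(p))\right).$$
  If all four slacks are at most $\eta$, equation~\eqref{equ_decode} gives $p\preceq(\pi(x_3),\pi(x_4))\preceq u(p)$. By transitivity $p\preceq u(p)$, and the rest of the proof is unchanged.
\end{proof}

\section{The exact exponent on the simplex}

Theorem~\ref{thm_main} leaves room between polynomial and quasi-polynomial dependence on $N(K,\epsilon)$, and both behaviors occur. For the cube $K=[-1,1]^n$ in the $\ell_\infty$ norm, Hoeffding's inequality shows that a point lies in at most a fraction $\mathrm{e}^{-n/8}$ of the caps $\capp(\xi/n,1/2)$ with $\xi\in\{\pm1\}^n$. Hence $N(K,1/2)\geq\mathrm{e}^{n/8}$, while searching a net gives $Q(K^2,\epsilon)\leq(7/\epsilon)^{2n}$. At any fixed precision $\epsilon\leq1/2$, the dependence is polynomial.

We now show that the simplex is at the other extreme. It has only $m$ vertices, but it has sections with far more disjoint caps. A skew-symmetric term can force solutions onto such a section, in the spirit of the use of Alth\"ofer's games \cite{althofer} in \cite{rubinstein}. The dependence on $\epsilon$ comes from the following lemma, which rests on the standard embedding of $\ell_2$ into $\ell_1$ by random signs \cite{schechtman}.

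\begin{lemma}
  \label{thm_signs}
  For all integers $h,\nu\geq1$, there is a list $\Omega$ of at most $Ch4^\nu$ vectors in $\{\pm1\}^{2\nu h}$ such that
  $$\max_{\omega\in\Omega}\ip{\omega}{d}\geq\frac{\norm{d}_1}{4\sqrt{h}}\quad\text{for all }d\in\R^{2\nu h}.$$
\end{lemma}
\begin{proof}
  Draw $J=\lceil Ch\rceil$ independent uniform vectors $\chi_j\in\{\pm1\}^h$, and let $\psi(v)=J^{-1}\sum_j\lvert\ip{\chi_j}{v}\rvert$. For a Euclidean unit vector $v$, the summands are subgaussian with an absolute constant, and their mean lies in $[1/\sqrt3,1]$ by Khintchine's inequality. Thus $\psi(v)\in[1/2,2]$ except with probability $2\mathrm{e}^{-cJ}$.

  For large $C$, some outcome satisfies this on a $(1/10)$-net of the sphere with at most $21^h$ points. The seminorm $\psi$ is then at most $20/9$ on the sphere, and therefore at least $1/2-2/9\geq1/4$ on it.

  Let $\Omega$ consist of the vectors $(\pm\chi_j,\dots,\pm\chi_j)$, with the same $j$ in all $2\nu$ blocks and with arbitrary signs. If $d$ has blocks $d_1,\dots,d_{2\nu}$, then
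  \[\max_{\omega\in\Omega}\ip{\omega}{d}=\max_j\sum_l\lvert\ip{\chi_j}{d_l}\rvert\geq\sum_l\psi(d_l)\geq\frac14\sum_l\norm{d_l}_2\geq\frac{\norm{d}_1}{4\sqrt{h}}.\qedhere\]
\end{proof}

\begin{theorem}
  \label{thm_simplex}
  Give $\Delta_m$ the $\ell_1$ norm. There are absolute constants $c,\epsilon_0>0$ such that, for $m^{-1/2}\leq\epsilon\leq\epsilon_0$,
  $$c\,\epsilon^{-2}\ln^2(2m\epsilon^2)\leq\ln Q(\Delta_m,\epsilon)\leq34\epsilon^{-2}\ln^2(2m).$$
  In particular, $Q(\Delta_m,\epsilon)=m^{\Theta(\epsilon^{-2}\ln m)}$ for $m^{-1/3}\leq\epsilon\leq\epsilon_0$.
\end{theorem}
\begin{proof}
  The upper bound is Proposition~\ref{thm_upper}. For the lower bound, let $h$ and $\nu$ be positive integers to be chosen, and put $k=\nu h$ and $q=4^\nu$. Let $K$ be the set of nonnegative $k\times q$ matrices whose rows sum to $1/k$, with the entrywise $\ell_1$ norm.

  We first find disjoint caps in $K$. For a word $\xi\in\{1,\dots,q\}^k$, let $z_\xi$ have entries $-1$ at the positions $(i,\xi_i)$ and $0$ elsewhere. Then $s(z_\xi,x)=1-\sum_ix_{i,\xi_i}$. If two words differ in at least $k/2$ positions, their slacks sum to at least $1/2$, so their caps of depth $1/5$ are disjoint.

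  At most $2^kq^{k/2}$ words agree with a given word in more than $k/2$ positions. A greedy choice therefore gives $P(K,1/5)\geq2^{(\nu-1)k}$. By Proposition~\ref{thm_lower}, there is an absolute $\epsilon_1>0$ with
  \begin{equation}
    \label{equ_code}
    Q(K^2,\epsilon_1)\geq c\,2^{(\nu-1)\nu h}-2.
  \end{equation}

  Next we reduce VIs on $K^2$ to VIs on a simplex. Take $\Omega$ from Lemma~\ref{thm_signs}, and let $W$ be the matrix with these columns. Write a point of the simplex as $(x,y)$, where $x$ is a nonnegative $2k\times q$ matrix and $y$ is indexed by $\Omega$. This uses at most $C_1h8^\nu$ coordinates for an absolute $C_1$. Any larger number of coordinates is obtained by repeating elements of $\Omega$.

  Let $Bx$ be the vector of row sums, and let $d(x)=Bx-\mathbf{1}/(4k)$. Define $S(x)\in\frac14K^2$ row by row. A row whose sum exceeds $1/(4k)$ is scaled down to this sum, and any other row receives the missing mass in its first entry. In the entrywise $\ell_1$ norm, $S$ is $2$-Lipschitz and $\norm{S(x)-x}_1=\norm{d(x)}_1$. Given an admissible $H$ on $K^2$, put $\kappa=1/(8\sqrt{h})$ and
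  $$F(x,y)=\left(B^\top Wy+\kappa H(4S(x)),\;-W^\top d(x)\right).$$
  This mapping is bounded by $2$ in $\ell_\infty$ and is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. So $F/2$ is admissible, and one query to $H$ answers a query to $F$.

  For $x'\in\frac14K^2$ and $\omega\in\Omega$, the point $(x',e_\omega/2)$ lies in the simplex, and $B(x-x')=d(x)$. The terms containing $Wy$ cancel, so
  \begin{align*}
    \ip{F(x,y)}{(x,y)-(x',e_\omega/2)} & =\kappa\ip{H(4S(x))}{x-x'}+\tfrac12\ip{\omega}{d(x)}                            \\
                                       & \geq\kappa\ip{H(4S(x))}{S(x)-x'}-\kappa\norm{d(x)}_1+\tfrac12\ip{\omega}{d(x)}.
  \end{align*}
  By Lemma~\ref{thm_signs}, the last two terms have nonnegative sum for some $\omega$. Maximizing over $x'$ gives $\gap_F(x,y)\geq(\kappa/4)\gap_H(4S(x))$. Thus an $\epsilon$-solution for $F/2$ yields a $64\sqrt{h}\,\epsilon$-solution for $H$.

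  Finally, let $\epsilon_0\leq\epsilon_1/64$, and choose
  $$h=\left\lfloor(\epsilon_0/\epsilon)^2\right\rfloor,\qquad\nu=\left\lfloor\log_8\frac{m}{C_1h}\right\rfloor.$$
  Given any absolute constant $\nu_0$, a small enough $\epsilon_0$ ensures that $\nu\geq\nu_0+\log_8(m\epsilon^2)$. For large $\nu_0$, the reduction and equation~\eqref{equ_code} give $Q(\Delta_m,\epsilon)\geq2^{\nu^2h/2}$. Since $h\geq\epsilon_0^2/(2\epsilon^2)$, the lower bound follows.
\end{proof}

Since $Q(\Delta_m^2,\epsilon)\geq Q(\Delta_m,\epsilon)$ and $N(\Delta_m,\epsilon)\leq m$, the exponent in equation~\eqref{equ_main_upper} is optimal up to a constant factor for $r=2$.

\section{The role of the second factor}

The hidden path uses two factors so that one of them keeps the current label while the other changes. This section shows that a smooth norm provides this room within a single copy of $K$, and that the $\ell_1$ norm need not.

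\subsection{Smooth norms}

A norm is $2$-smooth with constant $\Lambda\geq1$ if $\frac12\norm{\cdot}^2$ has a gradient $J$ that is $\Lambda$-Lipschitz into the dual norm. In this case $\ip{J(v)}{v}=\norm{v}^2$ and $\norm{J(v)}_*=\norm{v}$. The Euclidean norm has $\Lambda=1$. Let $E(K,\epsilon)\geq N(K,\epsilon)$ be the least number of balls of radius $\epsilon$ with centers in $K$ that cover $K$.

\begin{theorem}
  \label{thm_smooth}
  If the norm is $2$-smooth with constant $\Lambda$, then for every $\epsilon\in(0,1]$,
  $$Q(K,3\epsilon)\leq E(K,\epsilon),\qquad Q(K,c\epsilon^{12}/\Lambda)\geq c\,\epsilon\,E(K,\epsilon)^{1/3}-2.$$
\end{theorem}
\begin{proof}
  The first bound holds because the gap is $3$-Lipschitz. For the second, put $\beta=\epsilon/4$ and fix $x_0\in K$. Choose a maximal sequence $v_1,\dots,v_h\in K-x_0$ in which each vector is at distance greater than $\beta$ from every span of at most three earlier vectors.

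  By maximality, each point of $K-x_0$ is within $\beta$ of a vector of norm at most $3$ in one of at most $(h+1)^3$ subspaces of dimension at most three. Hence $K$ is covered by $(7(h+1)/\beta)^3$ balls of radius $2\beta$. Moving the centers into $K$ gives $h+1\geq\beta E(K,\epsilon)^{1/3}/7$. It therefore suffices to prove the lower bound $M/48-1$ with $M=\lfloor h/2\rfloor$, and we may assume that $M\geq2$.

  The mapping $\iota(p)=x_0+\frac12\sum_{j=1}^{2M}p_jv_j$ sends $T^2$ into $K$ and is $4$-Lipschitz. In a combination $w$ of at most four vectors $v_j$, the coefficient with the largest index is at most $\norm{w}/\beta$ in absolute value. Deleting this term multiplies the norm by at most $3/\beta$. Repeating the argument gives
  $$\norm{p-p'}_\infty\leq A\norm{\iota(p)-\iota(p')},\qquad A=54\beta^{-4}.$$

  By McShane's theorem \cite{mcshane}, the components of $\iota^{-1}$ extend to $A$-Lipschitz functions $\varphi_j:K\to[0,1]$. Define $\pi_j=(\varphi_j-\max_l\varphi_l-1/40)_+$, where $l$ ranges over the other indices of the same factor of $T^2$. Then $\pi:K\to T^2$ is $2A$-Lipschitz, locally takes values in one cell, and satisfies $\norm{\pi(\iota(p))-p}_\infty\leq1/40$.

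  Let $\Phi=\iota\circ f_\tau\circ\pi$ and $H(x)=J(x-\Phi(x))$. Then $H/(CA\Lambda)$ is admissible, and one cell query determines its germ. Comparing $x$ with $\Phi(x)\in K$ gives $\gap_H(x)\geq\norm{x-\Phi(x)}^2$. If $\gap_H(x)\leq(40A)^{-2}$, then $p=\pi(x)$ satisfies
  $$\norm{p-f_\tau(p)}_\infty\leq2A\norm{x-\Phi(x)}+1/40<1/10.$$
  Proposition~\ref{thm_cell} now applies at precision $c/(A^3\Lambda)$.
\end{proof}

\subsection{An easy polytope with a hard square}

In the following example, exponentially many vertices protrude from a cross-polytope, but no linear functional prefers two of them to the cross-polytope. One round of queries then identifies a single such vertex that is sufficient.

\begin{theorem}
  \label{thm_spikes}
  There are an absolute constant $\epsilon_2>0$ and polytopes $K_n$ in the unit ball of $\ell_1^n$ such that
  \begin{enumerate}
    \item $N(K_n,1/10)\geq\mathrm{e}^{n/8}$ and $Q(K_n^2,\epsilon_2)\geq c\,\mathrm{e}^{n/8}-2$;
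    \item $Q(K_n,\epsilon)\leq\exp(C\epsilon^{-2}\ln^2(2n))$ for every $\epsilon\in(0,1]$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By a greedy choice and Hoeffding's inequality, there is a set $\Xi\subseteq\{\pm1\}^n$ of size at least $\mathrm{e}^{n/8}$ with pairwise Hamming distances at least $n/4$. Let $V_0=\{\pm\frac34e_i\}$ and $v_\xi=\xi/n$, and let $K_n$ be the convex hull of $V_0$ and all $v_\xi$ with $\xi\in\Xi$.

  (i) The slack $s(-\xi,\cdot)$ vanishes at $v_\xi$ and is at least $1/4$ at every other generating point. Any convex combination in $\capp(-\xi,1/10)$ therefore gives $v_\xi$ weight greater than $1/2$. So these caps are disjoint, and Proposition~\ref{thm_lower} applies.

  (ii) Here $B_*=[-1,1]^n$. Let $\mu(z)=\min_{v\in V_0}\ip{z}{v}$, and define
  $$U_\xi=\{z\in B_*\mid\ip{z}{v_\xi}<\mu(z)\},\qquad Z_0=B_*\setminus\bigcup_{\xi\in\Xi}U_\xi.$$
  The sets $U_\xi$ are relatively open. They are pairwise disjoint, because the midpoint of two distinct points $v_\xi$ has norm at most $3/4$ and lies in $\conv(V_0)$.

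  For $z\in B_*$, give each $v\in V_0$ the weight $(\epsilon/2-s(z,v))_+$, and give $v_\xi$ the weight $(\mu(z)-\ip{z}{v_\xi})_+$. The total weight is positive, so normalizing gives a probability distribution that depends continuously on $z$. It is supported in $\capp(z,\epsilon/2)$, since $s(z,v_\xi)=0$ on $U_\xi$. It is supported in $V_0$ when $z\in Z_0$, and in $V_0\cup\{v_\xi\}$ when $z\in U_\xi$.

  Let $X_z$ be the mean of $k=\lfloor32\epsilon^{-2}\ln(2n)\rfloor+1$ independent draws from this distribution. Then $\Psi(z)=\mathbb{E}H(X_z)$ is a continuous self-map of $B_*$. If $\Psi(z)=z$, equation~\eqref{equ_mcd} gives a realization with $\norm{H(X_z)-z}_\infty\leq\epsilon/4$. For this realization,
  $$\gap_H(X_z)\leq s(z,X_z)+\epsilon/2\leq\epsilon.$$

  The algorithm first evaluates $H$ at all means of $k$ points of $V_0$. These values determine $\Psi$ on $Z_0$. We claim that there is $\xi$ such that every continuous extension of $\Psi|_{Z_0}$ to a mapping $Z_0\cup U_\xi\to B_*$ has a fixed point. Otherwise, extensions without fixed points on the finitely many closed sets $Z_0\cup U_\xi$ would combine into a continuous self-map of $B_*$ without fixed points, contrary to Brouwer's theorem.

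  Such a $\xi$ can be selected from the first answers alone, and $\Psi$ has a fixed point in $Z_0\cup U_\xi$. The algorithm then evaluates $H$ at the remaining means of $k$ points of $V_0\cup\{v_\xi\}$. One of the evaluated points is an $\epsilon$-solution, and there are at most $(2n+1)^k$ of them.
\end{proof}

\section{Conclusion}

For bounded Lipschitz mappings on $K\times K$, the cost of solving a VI and the cost of approximating $K$ by a polytope are quasi-polynomially related, in every norm, up to the change of precision and the dimension factor in Theorem~\ref{thm_main}. The vertex lifting of \cite{sun}, followed by a search over sparse means, is in this sense optimal on all such domains. On the $\ell_1$ simplex it attains the optimal exponent, up to a constant factor, for small $\epsilon\geq m^{-1/3}$.

Three questions remain open here. We do not know whether the factor $\ell$ in equation~\eqref{equ_delta} is necessary. The bounds for the simplex differ by logarithmic factors in the exponent when $\epsilon$ is close to $m^{-1/2}$. Finally, for a single copy of $K$ in a general norm, Theorem~\ref{thm_spikes} shows that the number of vertices is not the right invariant, and a characterization would have to describe how the caps of $K$ are connected.

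\end{document}
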